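# A second-moment proof of the design-dependent variance bounds in nonparametric link regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, elementary proof of the bounds of Okuno and Yano on the bias and variance of the kernel smoother in nonparametric link regression, under both fixed and random designs.

## 1. Introduction

Link regression estimates the mean outcome on a pair of nodes from the covariates of the two nodes. It is also called dyadic regression. Graham et al. (2021) studied its kernel estimation when each node carries its own noise, and Ding (2026) treated outcomes on larger groups of nodes. Okuno and Yano (2020) considered outcomes that are independent given the covariates. For $n$ nodes, $d$-dimensional covariates, smoothness $\beta$ and bandwidth $h$, their main theorem bounds the squared bias of a kernel smoother by a multiple of $h^{2\beta}$. It bounds the variance by a multiple of $(nh^d)^{-2}$, with an extra term $h^{2\beta}(nh^d)^{-1}$ when the covariates are random.

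The extra term is the difficult one, because it bounds the variance of a ratio $S/T$ of two $U$-statistics whose denominator can be nearly zero. The original proof, the only one known to us, expands $1/T$ around $1/\mathbb E[T]$. It rests on nine lemmas, which include a fourth-moment bound for $S$, obtained from decoupling and Rosenthal inequalities, and bounds on moments of $T$ of arbitrarily high order.

This paper proves the theorem from one tail bound for a count and one second-moment calculation. With $\theta=\mathbb E[S]/\mathbb E[T]$, we write
$$
\frac ST-\theta=\frac{S-\theta T}{T}.
$$
The numerator is an average of centred terms, and terms on disjoint links are independent. The denominator exceeds a constant except on an event of exponentially small probability. On that event the ratio is still bounded, since it is a weighted average. No higher moment and no result on $U$-statistics is needed.

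The ingredients are classical. Comparing a random ratio with the ratio of expectations, while using its form as a weighted average, is the approach of Doukhan and Lang (2009), who build on Collomb (1977). Gjorgjevski et al. (2024) use a similar centring for node regression. The tail bound is due to Chernoff (1952); see Christie and Aston (2024) for a recent use in local averaging. Sorting covariances by the number of shared indices goes back to Hoeffding (1948). Our contribution is to show that these suffice for the whole theorem.

### 1.1. Notations

Throughout, $n\ge2$, $\mathcal X\subset\mathbb R^d$ is compact, and $B(z,t)$ is the closed Euclidean ball with centre $z$ and radius $t$. We write $X=(X_1,\dots,X_n)$ for the covariates and put
$$
N:=nh^d,\qquad I_n:=\{(i,j):1\le i\ne j\le n\},\qquad \mu_n(A):=\frac1n\sum_{i=1}^n\mathbb P(X_i\in A).
$$
The average of an array over $I_n$ is $\langle c_{ij}\rangle:=|I_n|^{-1}\sum_{I_n}c_{ij}$. The relation $a\lesssim b$ means $a\le Cb$ for a non-random constant $C$ independent of $n$, $h$, the regularization parameter $\lambda$ and the regression function $f$.

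## 2. Nonparametric link regression

Given $X_1,\dots,X_n\in\mathcal X$, the outcomes $Y_{ij}=Y_{ji}$, $i<j$, are independent, with mean $f(X_i,X_j)$ and variance $\sigma^2(X_i,X_j)$. The function $f$ is symmetric. Fix a query $(x,x')\in\mathcal X^2$ and let $K_h:=h^{-d}K(\cdot/h)$. The smoother of Okuno and Yano is
$$
\hat f:=\frac{\langle w_{ij}Y_{ij}\rangle}{\langle w_{ij}\rangle},\qquad w_{ij}:=K_h(x-X_i)K_h(x'-X_j)+\lambda. \tag{1}
$$
We keep their full range of tuning parameters: for a fixed $\nu>0$,
$$
n^{-1/d}\le h\le1,\qquad N^{-\nu}\le\lambda\le h^d. \tag{2}
$$

### 2.1. Theoretical result

**Condition 2.1.** For some $0<\beta\le1$ and $L,\tau>0$:

- (a) $f$ belongs to the class $\mathcal F(\beta,L)$ of symmetric functions on $\mathcal X^2$ with $|f|\le L$ and $|f(y,y')-f(\tilde y,y')|\le L\|y-\tilde y\|^\beta$;
- (b) $\sigma^2\le\tau$.

**Condition 2.2.** The kernel $K$ is a probability density, and $k\,\mathbb 1_{B(0,r)}\le K\le K_{\max}\mathbb 1_{B(0,R)}$ for some $k,K_{\max},r,R>0$.

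**Condition 2.3.** The design is of one of two types.

- (a) *Fixed:* the $X_i$ form a deterministic triangular array with $c_Xn^{-1/d}\le\min_{j\ne i}\|X_i-X_j\|\le C_Xn^{-1/d}$ for all $i$, where $c_X,C_X>0$.
- (b) *Random:* the $X_i$ are i.i.d. with a density $m$ satisfying $0<l\le m\le u<\infty$ on $\mathcal X$.

**Condition 2.4.** There are $\kappa,N_0>0$ such that $\mu_n(B(z,rh))\ge\kappa h^d$ for $z\in\{x,x'\}$, whenever (2) holds and $N\ge N_0$.

Conditions 2.1–2.3 are those of Okuno and Yano, without the symmetry of $K$ and the continuity of $m$. Condition 2.4 is a minimal mass condition (cf. Gadat et al., 2016), saying that the design reaches the query. The original proof uses it too, asserting it as a consequence of Condition 2.3 in Lemma C.4 and in the proof of Lemma C.5.

We state it separately because it does not follow from Condition 2.3, and the theorem is false without it. For example, take $\mathcal X=[0,1]\cup\{3\}$ and $x=x'=3$, with either $X_i=i/n$ or $m\equiv1$. The function equal to $L$ at $(3,3)$ and to $0$ elsewhere lies in $\mathcal F(\beta,L)$, and its squared bias is $L^2$ for all $n$ and $h$. Proposition 2.1 below shows that Condition 2.4 costs no generality.

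With suprema taken over $f\in\mathcal F(\beta,L)$, define
$$
\rho_1:=\sup_f\big|\mathbb E[\hat f]-f(x,x')\big|^2,\qquad
\rho_2:=\sup_f\mathbb E\big[\operatorname{Var}[\hat f\mid X]\big],\qquad
\rho_3:=\sup_f\operatorname{Var}\big[\mathbb E[\hat f\mid X]\big].
$$
The next three theorems are due to Okuno and Yano and keep their numbering. The first is the main theorem, proved in Supplements B.1 and B.2.

**Theorem 2.1.** *Under Conditions 2.1–2.4 and (2):*

- *in both designs, $\rho_1\lesssim h^{2\beta}$ and $\rho_2\lesssim(nh^d)^{-2}$;*
- *in the fixed design $\rho_3=0$, and in the random design $\rho_3\lesssim h^{2\beta}(nh^d)^{-1}$.*

For $h=n^{-1/(s+d)}$ with $s>0$, the variance of $\hat f$ is therefore $O(n^{-2s/(s+d)})$ in the fixed design and $O(n^{-\min\{2s,\,2\beta+s\}/(s+d)})$ in the random design. Since the risk is at most $\rho_1+\rho_2+\rho_3$ and $N\ge1$, we also obtain the following.

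**Theorem 2.2.** *Under the same assumptions, in both designs,*
$$
\sup_f\mathbb E|\hat f-f(x,x')|^2\lesssim h^{2\beta}+(nh^d)^{-2}.
$$

The matching lower bound has a short proof as well, given in Supplement B.3.

**Theorem 2.3.** *Assume Conditions 2.1–2.4, and let the outcomes be conditionally normal with a fixed variance function $\sigma^2\ge\sigma_0^2>0$. In both designs, the minimax squared-error risk at $(x,x')$ over $\mathcal F(\beta,L)$ is of order $n^{-2\beta/(\beta+d)}$. The smoother attains this order with $h=n^{-1/(\beta+d)}$ and any $\lambda$ satisfying (2).*

Finally, Condition 2.4 holds in the usual settings, and it describes exactly the designs and queries for which the conclusion of Theorem 2.1 is true. This is proved in Supplement B.4 and is not used in the other proofs.

**Proposition 2.1.** *Assume Conditions 2.1–2.3.*

*(i) Suppose that $\operatorname{vol}(\mathcal X\cap B(z,t))\ge ct^d$ for some $c>0$, all $0<t\le r$ and $z\in\{x,x'\}$. This is so at interior points of $\mathcal X$, and at every point when $\mathcal X$ is a convex body. Then Condition 2.4 holds in the random design. It also holds in any fixed design for which every point of $\mathcal X$ is within $C_0n^{-1/d}$ of some $X_i$, with $C_0$ constant.*

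*(ii) Suppose that $\sigma^2\ge\sigma_0^2>0$. If the bounds on $\rho_1$ and $\rho_2$ in Theorem 2.1 hold for every $\nu>0$, then Condition 2.4 holds for every $\nu>0$.*

## 3. Conclusion

The bias and variance bounds for nonparametric link regression follow from a single event on which the denominator is bounded below. The term specific to the random design comes from the $O(n^3)$ pairs of links that share a node.

---

# Supplementary material

## A. Comparison to earlier proofs

1. **The ratio.** Okuno and Yano (2020) write $S/T=S/\mathbb E[T]+S\varepsilon$ with $\varepsilon=1/T-1/\mathbb E[T]$. They separate $S$ from $\varepsilon$ by the Cauchy–Schwarz inequality, which calls for fourth moments of both. Centring at $\theta$ leaves no such product.

2. **Small denominators.** They use $T\ge\lambda$ and offset the resulting powers of $1/\lambda$ by high moments of $T$. We use $|S/T|\le2L$, so $1/\lambda$ never appears.

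3. **The two designs.** They bound $\rho_1$ and $\rho_2$ separately for each design, using inverse binomial moments for $\rho_2$ in the random case. Here each bound takes one line and covers both designs.

4. **Other dyadic results.** Graham et al. (2021, Theorem 3.1) and Ding (2026, Theorem 3.1) use the overlap count of Step 3 below to bound the variance of a kernel numerator by $O(1/N)$. For the ratio, they obtain convergence in probability or in distribution, which does not give the moment bounds of Theorem 2.1.

## B. Proofs of main results

Put $a_i:=K_h(x-X_i)$ and $b_i:=K_h(x'-X_i)$, so that $w_{ij}=a_ib_j+\lambda$. Let
$$
g_{ij}:=f(X_i,X_j)-f(x,x'),\qquad S:=\langle w_{ij}g_{ij}\rangle,\qquad T:=\langle w_{ij}\rangle,\qquad W_{ij}:=\frac{w_{ij}}{|I_n|T}.
$$
The weights $W_{ij}$ are positive and sum to one. The conditional bias and variance are
$$
D:=\mathbb E[\hat f\mid X]-f(x,x')=\frac ST,\qquad
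V:=\operatorname{Var}[\hat f\mid X]=\sum_{i<j}(W_{ij}+W_{ji})^2\sigma^2(X_i,X_j).
$$
Since $D$ is a weighted average of the $g_{ij}$, and $V\le2\tau\sum_{I_n}W_{ij}^2$, we always have
$$
|D|\le2L,\qquad V\le2\tau\max_{I_n}W_{ij}\le2\tau. \tag{3}
$$
Moreover, (2) and $\beta\le1\le d$ give
$$
N^{-\nu}\le\lambda\le h^\beta\le1. \tag{4}
$$

### B.1. Supporting lemma

Let $N_1:=\max\{N_0,4/\kappa\}$, $t_0:=(k\kappa)^2/8$ and $G:=\{T\ge t_0\}$.

**Lemma B.1.** *In both designs, $\mathbb P(G^c)\lesssim h^{2\beta}N^{-2}$ for $N\ge N_1$.*

*Proof.* Let $M$ and $M'$ count the covariates in $B(x,rh)$ and $B(x',rh)$. Each is a sum of independent indicators, which are constant in the fixed design. Each has mean at least $\kappa N$ by Condition 2.4. An indicator $\xi$ with mean $p$ satisfies $\mathbb E[e^{-\xi}]=1-(1-e^{-1})p\le e^{-5p/8}$. Markov's inequality thus gives
$$
\mathbb P(M<\kappa N/2)\le e^{\kappa N/2}\,\mathbb E[e^{-M}]\le e^{-\kappa N/8},
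$$
and likewise for $M'$.

If both counts are at least $\kappa N/2\ge2$, then at least $M(M'-1)\ge\kappa^2N^2/8$ pairs in $I_n$ have $w_{ij}\ge k^2h^{-2d}$. As $|I_n|\le n^2$, this implies $T\ge t_0$. Hence, by (4),
$$
\mathbb P(G^c)\le2e^{-\kappa N/8}\lesssim N^{-2\nu-2}\le h^{2\beta}N^{-2}.\qquad\square
$$

### B.2. Proof of Theorem 2.1

For $1\le N<N_1$ the theorem is immediate: the $\rho_i$ are bounded by (3), and the three rates are at least $N_1^{-2\nu-2}$ by (4). Assume from now on that $N\ge N_1$.

**Step 1: Bounding $\rho_1$.** If $a_ib_j\ne0$, then $\|X_i-x\|\le Rh$ and $\|X_j-x'\|\le Rh$, so $|g_{ij}|\le2L(Rh)^\beta$. Also $\lambda|g_{ij}|\le2Lh^\beta$ by (4). Therefore
$$
w_{ij}|g_{ij}|\lesssim h^\beta(w_{ij}+1),\qquad\text{and so}\qquad |S|\lesssim h^\beta(T+1). \tag{5}
$$
Thus $|D|\lesssim h^\beta$ on $G$. By (3) and Lemma B.1,
$$
|\mathbb E[D]|^2\le\mathbb E[D^2]\lesssim h^{2\beta}+\mathbb P(G^c)\lesssim h^{2\beta}.
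$$

**Step 2: Bounding $\rho_2$.** We have $w_{ij}\lesssim h^{-2d}$ and $|I_n|\ge n^2/2$, so $\max W_{ij}\lesssim N^{-2}$ on $G$. By (3) and Lemma B.1,
$$
\mathbb E[V]\lesssim N^{-2}+\mathbb P(G^c)\lesssim N^{-2}.
$$

**Step 3: Bounding $\rho_3$.** In the fixed design $D$ is deterministic, so $\rho_3=0$. In the random design, put
$$
\theta:=\frac{\mathbb E[S]}{\mathbb E[T]},\qquad Z_{ij}:=w_{ij}(g_{ij}-\theta).
$$
Then $D-\theta=\langle Z_{ij}\rangle/T$. Also $|D-\theta|\le4L$, because $|S|\le2LT$. It follows that
$$
\operatorname{Var}[D]\le\mathbb E[(D-\theta)^2]\le t_0^{-2}\,\mathbb E\big[\langle Z_{ij}\rangle^2\big]+16L^2\,\mathbb P(G^c). \tag{6}
$$

Since $\mathbb E[T]\ge\mathbb E[a_1]\,\mathbb E[b_2]\ge(k\kappa)^2$, taking expectations in (5) gives $|\theta|\lesssim h^\beta$. Set $v_i:=1+a_i+b_i$. By (5) again,
$$
|Z_{ij}|\lesssim h^\beta(w_{ij}+1)\le2h^\beta v_iv_j.
$$
The $v_i$ are i.i.d., with $\mathbb E[v_1]\le1+2u$ and $v_1\lesssim h^{-d}$. Hence $\mathbb E[v_1^2]\lesssim h^{-d}$.

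Now expand the square in (6). Each $Z_{ij}$ has mean $\mathbb E[S]-\theta\,\mathbb E[T]=0$, so two links with no common node contribute zero by independence. At most $4n^3$ ordered pairs of elements of $I_n$ share exactly one node, and at most $2n^2$ share both. Consequently,
$$
\mathbb E\big[\langle Z_{ij}\rangle^2\big]
\lesssim\frac{h^{2\beta}}{n^4}\Big\{n^3\,\mathbb E[v_1^2]\,(\mathbb E[v_1])^2+n^2\,(\mathbb E[v_1^2])^2\Big\}
\lesssim h^{2\beta}\Big(\frac1N+\frac1{N^2}\Big).
$$
With (6), Lemma B.1 and $N\ge1$, this gives $\operatorname{Var}[D]\lesssim h^{2\beta}/N$. No constant depends on $f$, so the theorem is proved. $\square$

### B.3. Proof of Theorem 2.3

We record two facts for this proof and the next. First, in both designs and uniformly in $z$ and $t$,
$$
\mu_n(B(z,t))\lesssim t^d+n^{-1}. \tag{7}
$$
In the random design this follows from $m\le u$. In the fixed design it follows by comparing volumes, since the open balls of radius $c_Xn^{-1/d}/2$ around the $X_i$ are disjoint.

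Second, let $\delta(y,y')$ be the larger of the distances from $y$ and from $y'$ to the set $\{x,x'\}$. This function is symmetric and 1-Lipschitz in each argument. Since $|s^\beta-t^\beta|\le|s-t|^\beta$ for $s,t\ge0$, the class $\mathcal F(\beta,L)$ contains
$$
f_0:=0,\qquad f_1:=L\max\{h-\delta,0\}^\beta,\qquad f_2:=L\min\{\delta,1\}^\beta.
$$

Take $h=n^{-1/(\beta+d)}$, so that $N=h^{-\beta}$. Theorem 2.2 bounds the risk of $\hat f$ by a multiple of $h^{2\beta}$. For the lower bound we follow Le Cam's two-point method (Tsybakov, 2009, Chapter 2). By independence and (7),
$$
\mathbb E\sum_{i<j}f_1(X_i,X_j)^2\le L^2h^{2\beta}\big\{n\,\mu_n(B(x,h)\cup B(x',h))\big\}^2\lesssim h^{2\beta}N^2=1.
$$
Let $p_0,p_1$ be the densities of the data under $f_0,f_1$ with respect to a common measure. Integrating out the normal outcomes and applying Jensen's inequality gives
$$
A:=\int\sqrt{p_0p_1}=\mathbb E\exp\Big\{-\sum_{i<j}\frac{f_1(X_i,X_j)^2}{8\sigma^2(X_i,X_j)}\Big\}\gtrsim1.
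$$
For any estimator $\tilde f$, the triangle and Cauchy–Schwarz inequalities yield
$$
Lh^\beta A\le\int\big(|\tilde f|+|\tilde f-Lh^\beta|\big)\sqrt{p_0p_1}
\le\big(\mathbb E_{f_0}|\tilde f|^2\big)^{1/2}+\big(\mathbb E_{f_1}|\tilde f-Lh^\beta|^2\big)^{1/2}.
$$
Since $f_0(x,x')=0$ and $f_1(x,x')=Lh^\beta$, one of the two risks is at least a constant multiple of $h^{2\beta}=n^{-2\beta/(\beta+d)}$. $\square$

### B.4. Proof of Proposition 2.1

(i) In the random design, $\mu_n(B(z,rh))\ge lc(rh)^d$. In the fixed design, let $N\ge(2C_0/r)^d$, so that $C_0n^{-1/d}\le rh/2$. The balls of radius $C_0n^{-1/d}$ around the covariates in $B(z,rh)$ then cover $\mathcal X\cap B(z,rh/2)$. Comparing volumes shows that the number of these covariates is at least a constant multiple of $N$.

(ii) Suppose that Condition 2.4 fails for some $\nu$, say at $x$; the case of $x'$ is symmetric. Then there is a sequence of triples $(n,h,\lambda)$ satisfying (2) along which $N\to\infty$ and $\epsilon:=h^{-d}\mu_n(B(x,rh))\to0$.

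We first shrink the bandwidth. Put $\eta:=\max\{\epsilon,1/N\}^{1/2}\to0$ and define $\tilde h,\tilde\lambda$ by $\tilde\lambda=\tilde h^d=\eta h^d$. Then
$$
\tilde N:=n\tilde h^d\ge N^{1/2},\qquad \tilde\lambda\ge N^{-\nu-1/2}\ge\tilde N^{-(2\nu+1)}.
$$
So the new triples eventually satisfy (2) with $2\nu+1$ in place of $\nu$. Eventually also $R\tilde h\le rh$, whence $\mu_n(B(x,R\tilde h))\le\epsilon h^d\le\eta\tilde h^d$. Dropping the tildes, we have a sequence along which the assumed bounds on $\rho_1,\rho_2$ apply and
$$
h\to0,\qquad N\to\infty,\qquad\mu_n(B(x,Rh))=o(h^d).
$$

Let $J:=\{(i,j)\in I_n:a_ib_j>0\}$. By independence and (7),
$$
\mathbb E|J|\le n^2\mu_n(B(x,Rh))\,\mu_n(B(x',Rh))=o(N^2).
$$
We have $0\le1-\lambda/T\le\sum_JW_{ij}$ and $V\ge\sigma_0^2\sum_{I_n}W_{ij}^2$. The Cauchy–Schwarz inequality and $\rho_2\lesssim N^{-2}$ therefore give
$$
\big(\mathbb E[1-\lambda/T]\big)^2\le\mathbb E|J|\cdot\rho_2/\sigma_0^2\to0.
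$$

By (7), we can fix $t\in(0,1]$ with $\mu_n(B(x,t)\cup B(x',t))\le1/2$ for all large $n$. Then $\mathbb E\langle f_2(X_i,X_j)\rangle\ge Lt^\beta/2$. Since $w_{ij}\ge\lambda$ and $0\le f_2\le L$,
$$
\mathbb E_{f_2}[\hat f]\ge\mathbb E\Big[\frac\lambda T\langle f_2(X_i,X_j)\rangle\Big]\ge\frac{Lt^\beta}{2}-L\,\mathbb E\Big[1-\frac\lambda T\Big]\longrightarrow\frac{Lt^\beta}{2}>0.
$$
As $f_2(x,x')=0$, this contradicts $\rho_1\lesssim h^{2\beta}\to0$. $\square$
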